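# Short Proofs for Minimizing the Largest Eigenvalue of a Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan and Nekooie gave an $\epsilon$-optimality condition, a line search rule, and a local algorithm for minimizing the largest eigenvalue of an affine symmetric matrix function. We give a short proof of the principal theorem on each. The optimality bound follows from a single Rayleigh quotient, by a reduced form of weak duality. The main simplification concerns the line search: the rule is exactly Newton's method applied to the length of a horizontal chord of the objective. Under the original nondegeneracy assumptions, this gives the quadratic error expansion with no matching of power series. The leading coefficient, originally stated to be positive, can be zero or negative. Finally, we show without derivatives that a nonzero search direction of the local algorithm is a descent direction when the multiplicity used is that of the current point.

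## 0. NOTATION

| | |
|---|---|
| $A^T$ | Transpose of $A$ |
| $\operatorname{tr}A$ | Trace of $A$ |
| $A\ge 0$ | $A$ is symmetric and positive semidefinite |
| $A^\dagger$ | Moore-Penrose inverse of $A$ |
| $\phi',\ \phi^{-1}$ | Derivative and local inverse of a function $\phi$ |
| $O(t^k)$ | A quantity bounded by a constant times $\lvert t\rvert^k$ as $t\to0$ |

## 1. INTRODUCTION

Many questions in control and in graph theory lead to the problem

$$\lambda^*=\inf_{x\in\mathbb R^m}\lambda_1(x),\tag{1.1}$$

where $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$ are the eigenvalues of

$$A(x)=A_0+\sum_{i=1}^m x_iA_i$$

and the $A_i$ are real symmetric $n\times n$ matrices. Fan and Nekooie [4] proved two principal results about (1.1). Their Theorem 2.1 certifies that $\lambda_1(x)$ is within $\epsilon$ of $\lambda^*$ when a suitable multiplier matrix exists. Their Theorem 3.1 says that, under a nondegeneracy assumption, a line search based on two tangents misses the exact step by a second order term. We reprove both, together with the descent property of their local algorithm (their Theorem 4.4). No result of [4] is used in the proofs.

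For the optimality condition, the use of nearly active eigenvectors goes back to Cullum, Donath, and Wolfe [3]; for multiplier matrices, see Overton [10, 11]. The shortest earlier argument known to us is semidefinite weak duality [12]; see also Oustry [9] for the formulation by approximate subgradients. Our proof removes the minimax lemma of [4] and needs neither a dual problem nor a trace inequality. It rests on the same idea as weak duality, however, and its gain over that argument is small.

For the line search the gain is substantial. The only earlier proof known to us is the one in [4]. It posits a series for the far end of a chord, determines the coefficients by substitution, and inserts the result into the formula for the step, separately in each of two cases. We replace these calculations by one application of the chain rule, which shows that the step is a Newton step. Related methods based on level intervals appear in Boyd and Balakrishnan [1], who use midpoints, and in Genin, Van Dooren, and Vermaut [6], who also use derivatives at the endpoints. For the rates of other methods at a multiple eigenvalue, see Kangal and Mengi [7]. We are not aware of an earlier statement of the Newton identity for this rule.

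Section 2 treats the optimality condition, Section 3 the line search, and Section 4 the local algorithm. Section 5 gives two examples, which show in particular that a sign assertion in [4, Theorem 3.1] must be dropped. The proofs are in the Appendix.

Throughout, $u_1,\ldots,u_n$ are orthonormal eigenvectors of $A(x)$ for $\lambda_1(x),\ldots,\lambda_n(x)$. A vector $h$ is a *descent direction* at $x$ if $\lambda_1(x+sh)<\lambda_1(x)$ for all small $s>0$. We use Rayleigh's principle: $\lambda_1(x)$ is the maximum of $w^TA(x)w$ over unit vectors $w$, and the maximizers are the unit eigenvectors for $\lambda_1(x)$.

## 2. OPTIMALITY CONDITIONS

Fix $x\in\mathbb R^m$ and $\epsilon\ge0$. Let $q_\epsilon$ be the number of indices $k$ with $\lambda_k(x)\ge\lambda_1(x)-\epsilon$, and put

$$U_\epsilon=[u_1\ \cdots\ u_{q_\epsilon}],\qquad \Lambda_\epsilon=U_\epsilon^TA(x)U_\epsilon=\operatorname{diag}(\lambda_1(x),\ldots,\lambda_{q_\epsilon}(x)).$$

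**DEFINITION 2.1** [4]. A *multiplier matrix* is a matrix $Q\ge0$ of order $q_\epsilon$ such that

$$\operatorname{tr}Q=1,\qquad \operatorname{tr}(U_\epsilon^TA_iU_\epsilon Q)=0\quad(i=1,\ldots,m).$$

The *$\epsilon$-optimality condition* at $x$ is the existence of such a matrix.

**THEOREM 2.1** ([4, Theorem 2.1]). *Let $Q$ be a multiplier matrix for $x$ and $\epsilon$, and let $v_1,\ldots,v_{q_\epsilon}$ be any orthonormal basis of eigenvectors of $Q$. Then*

$$\lambda_1(x)-\epsilon\le\lambda_{q_\epsilon}(x)\le\min_k v_k^T\Lambda_\epsilon v_k\le\lambda^*\le\lambda_1(x).\tag{2.1}$$

The reason is that no change of $x$ can lower the Rayleigh quotients of all the vectors $U_\epsilon v_k$ at once. This kind of sign argument is familiar from de la Vallée Poussin's lower bound in Chebyshev approximation [2]. Weak duality averages the quotients instead of selecting one, and thereby gives the bound $\operatorname{tr}(\Lambda_\epsilon Q)\le\lambda^*$, which also implies (2.1).

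## 3. A LINE SEARCH RULE

Let $h$ be a descent direction at $x$, and suppose that $\lambda_1(x+sh)$ attains its minimum at $s_*>0$. Put $\pi(s)=\lambda_1(x+sh)-\lambda_1(x+s_*h)$. The eigenvalues of a real symmetric matrix depending affinely on $s$ can be labeled so that each is analytic in $s$ [8, Chapter II]. Hence, near $s_*$, the function $\pi$ agrees with an analytic function $\pi_1$ on the left and with an analytic function $\pi_2$ on the right. As in [4], write

$$\pi_i(s)=a_i(s-s_*)+b_i(s-s_*)^2+c_i(s-s_*)^3+\cdots,\qquad a_1\le0\le a_2.\tag{3.1}$$

The rule of [4] finds the point $s_2>s_*$ with $\pi_2(s_2)=\pi_1(0)$ and intersects the tangents at $0$ and $s_2$. The resulting step is

$$\hat s=\frac{\pi_2'(s_2)\,s_2}{\pi_2'(s_2)-\pi_1'(0)}.\tag{3.2}$$

Its error is studied as $x$ approaches the minimizer along the fixed line. Thus $s_*\downarrow0$, while the functions

$$p_1(t)=\pi_1(s_*-t),\qquad p_2(t)=\pi_2(s_*+t)$$

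do not change. The nondegeneracy assumption of [4] is

$$\text{(i)}\ \ a_2>0,\qquad\text{or}\qquad\text{(ii)}\ \ a_1=a_2=0,\ \ b_1>0,\ \ b_2>0.\tag{3.3}$$

In either case $p_2'(t)>0$ for small $t>0$. So for small $t\ge0$ the equation

$$p_2(\psi(t))=p_1(t)\tag{3.4}$$

has a unique small solution $\psi(t)\ge0$. Define

$$L(t)=t+\psi(t).$$

This is the length of the horizontal chord of the graph of $\pi$ whose left end lies above $s_*-t$. In particular, $s_2=L(s_*)$.

**THEOREM 3.1** (cf. [4, Theorem 3.1]). *Assume* (3.3). *Then $L$ extends analytically to a neighborhood of $0$ and has a simple zero at $0$. For small $s_*>0$,*

$$\hat s=\frac{L(s_*)}{L'(s_*)},\tag{3.5}$$

*and consequently*

$$\hat s-s_*=Ms_*^2+O(s_*^3),\qquad M=-\frac{L''(0)}{2L'(0)}.\tag{3.6}$$

By (3.5), the rule changes the signed distance to the minimizer from $t$ to $t-L(t)/L'(t)$. It is therefore Newton's method for shrinking the chord to a point, and (3.6) is the usual error formula at a simple zero. The chord length is smooth even when $\pi$ has a corner.

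**REMARK 1.** The statement in [4] asserts (3.6) with $M>0$. That sign assertion is false (see Section 5), and the proof in [4] does not address it. The constants computed there are correct and agree with ours, as we check in the Appendix. What does hold with a positive constant $K$ is $|\hat s-s_*|\le Ks_*^2$ for small $s_*$.

## 4. A LOCAL ALGORITHM

We recall the search direction of [4, Algorithm 4.1]. Choose $q$ with $\lambda_q(x)>\lambda_{q+1}(x)$ or $q=n$. Let $t_{kl}\in\mathbb R^m$ have entries $u_k^TA_iu_l$, $i=1,\ldots,m$, and put

$$g_1=\frac1q\sum_{k\le q}t_{kk},\qquad g_2=\sum_{k<l\le q}[\lambda_k(x)-\lambda_l(x)](t_{kk}-t_{ll}),$$

$$H_1=\frac2q\sum_{k\le q<l}\frac{t_{kl}t_{kl}^T}{\lambda_k(x)-\lambda_l(x)},\qquad H_{21}=\sum_{k<l\le q}\left[(t_{kk}-t_{ll})(t_{kk}-t_{ll})^T+2q\,t_{kl}t_{kl}^T\right].$$

Take a matrix $N$ whose columns are a basis of $\ker H_{21}$. The direction is $\hat h=h_a+h_b$, where

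$$h_a=-H_{21}^\dagger g_2,\qquad h_b=-N(N^TH_1N)^\dagger N^T(H_1h_a+g_1),\tag{4.1}$$

with $h_b=0$ if the kernel is trivial. The generalized inverse in $h_b$ covers both the invertible case and the minimum norm least squares solution in the singular case.

**THEOREM 4.1** ([4, Theorem 4.4]). *If $q$ is the multiplicity of $\lambda_1(x)$ and $\hat h\ne0$, then $\hat h$ is a descent direction at $x$.*

The proof in [4] relies on the analyticity of two functions of the eigenvalues and on formulas for their derivatives. We observe instead that $\sum_i\hat h_iA_i$, compressed to the top eigenspace, is a negative multiple of the identity. Scalar compressions of this kind underlie Overton's method [10]. The last step of our proof is the standard compactness argument for Finsler's lemma [5].

## 5. EXAMPLES

In both examples $m=1$, the minimizer is $0$, the starting point is $x=-s_*$, and $h=1$.

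**EXAMPLE 1.** Let $A(x)=\operatorname{diag}(x,-x)$. Then (i) holds and $L(t)=2t$. Hence $\hat s=s_*$ and $M=0$.

**EXAMPLE 2.** For $\theta=\pm1$, let

$$A(x)=\begin{bmatrix}\theta x&0&0\\0&0&x\\0&x&-1\end{bmatrix}.$$

Then $\lambda_1(x)=\max\{\theta x,g(x)\}$, where $g(x)=\frac12\left(\sqrt{1+4x^2}-1\right)$ lies between $0$ and $|x|$.

If $\theta=1$, then $p_1=g$ and $p_2(t)=t$, so (i) holds. Here $L(t)=t+t^2+O(t^4)$, and $M=-1$.

If $\theta=-1$, then $p_1(t)=t$ and $p_2=g$, so (3.3) fails. Here $L(t)=t+\sqrt{t+t^2}$, which is not smooth at $0$. The derivation of (3.5) still applies for $s_*>0$, and gives $\hat s/s_*\to2$. Thus (3.3) cannot simply be omitted.

## APPENDIX

*Proof of Theorem 2.1.* Write $Q=\sum_k\sigma_kv_kv_k^T$, where the $\sigma_k$ are nonnegative and not all zero. Given $y\in\mathbb R^m$, put $D=\sum_i(y_i-x_i)U_\epsilon^TA_iU_\epsilon$. Since

$$\sum_k\sigma_k\,v_k^TDv_k=\operatorname{tr}(DQ)=0,$$

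some $k$ has $v_k^TDv_k\ge0$. The unit vector $w=U_\epsilon v_k$ then gives

$$\lambda_1(y)\ge w^TA(y)w=v_k^T(\Lambda_\epsilon+D)v_k\ge v_k^T\Lambda_\epsilon v_k.$$

As $y$ is arbitrary, this proves the third inequality of (2.1). The second holds because $\lambda_{q_\epsilon}(x)$ is the smallest diagonal entry of $\Lambda_\epsilon$. The first and last follow from the definitions of $q_\epsilon$ and $\lambda^*$. ∎

*Proof of Theorem 3.1.* Put $\phi_i=p_i$ in case (i). In case (ii), take the square roots $\phi_i(t)=t\sqrt{p_i(t)/t^2}$, as in the one-dimensional Morse lemma. In both cases the $\phi_i$ are analytic near $0$, with

$$\phi_1(0)=\phi_2(0)=0,\qquad \phi_1'(0)\ge0,\qquad\phi_2'(0)>0,$$

and (3.4) reads $\phi_2(\psi(t))=\phi_1(t)$. By the inverse function theorem, $\psi=\phi_2^{-1}\circ\phi_1$ is analytic near $0$, with $\psi(0)=0$ and $\psi'(0)\ge0$. So $L$ is analytic, $L(0)=0$, and $L'(0)\ge1$.

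Differentiating (3.4) at $t=s_*$ gives $\pi_2'(s_2)\psi'(s_*)=-\pi_1'(0)$. Since $\pi_2'(s_2)>0$, formula (3.2) becomes

$$\hat s=\frac{s_2}{1+\psi'(s_*)}=\frac{L(s_*)}{L'(s_*)}.$$

Finally, dividing the Taylor series of $L$ and $L'$ by $L'(0)$, we get

$$\frac{L(t)}{L'(t)}=\frac{t-Mt^2+O(t^3)}{1-2Mt+O(t^2)}=t+Mt^2+O(t^3).\qquad∎$$

**REMARK 2.** The proof does not require $M$ in terms of the coefficients in (3.1), but that form is easily recovered. Let $\rho=\psi'(0)=\phi_1'(0)/\phi_2'(0)$. Differentiating $\phi_2\circ\psi=\phi_1$ twice gives

$$M=\frac{\rho^2\phi_2''(0)-\phi_1''(0)}{2[\phi_1'(0)+\phi_2'(0)]}.$$

In case (i), $\phi_i'(0)=|a_i|$ and $\phi_i''(0)=2b_i$. In case (ii), $\phi_i'(0)=\sqrt{b_i}$ and $\phi_i''(0)=(-1)^ic_i/\sqrt{b_i}$. The respective values are

$$M=\frac{b_1a_2^2-b_2a_1^2}{a_2^2(a_1-a_2)}\qquad\text{and}\qquad M=\frac{c_1b_2^{3/2}+c_2b_1^{3/2}}{2b_2\sqrt{b_1b_2}\,(\sqrt{b_1}+\sqrt{b_2})},$$

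which are the constants found in [4].

*Proof of Theorem 4.1.* The first $q$ eigenvalues are equal, so $g_2=0$ and $h_a=0$. Thus $\hat h=-NGc$, where $c=N^Tg_1$ and $G=(N^TH_1N)^\dagger$. We have $G\ge0$ because $H_1\ge0$, and $Gc\ne0$ because $\hat h\ne0$. Hence

$$g_1^T\hat h=-c^TGc<0.$$

Put $B=\sum_i\hat h_iA_i$, so that $u_k^TBu_l=t_{kl}^T\hat h$. The number $\hat h^TH_{21}\hat h=0$ is a sum of squares, each of which must vanish. Therefore the matrix $(u_k^TBu_l)_{k,l\le q}$ is diagonal, and its diagonal entries all equal their mean $g_1^T\hat h$. So $w^TBw<0$ for every unit eigenvector $w$ for $\lambda_1(x)$.

If $\hat h$ were not a descent direction, there would be numbers $\beta_j\downarrow0$ and unit vectors $w_j$ with

$$w_j^TA(x)w_j+\beta_j\,w_j^TBw_j\ge\lambda_1(x).$$

The first term is at most $\lambda_1(x)$, so $w_j^TBw_j\ge0$. A limit point $w$ of the $w_j$ then satisfies $w^TA(x)w\ge\lambda_1(x)$ and $w^TBw\ge0$. The first inequality makes $w$ a unit eigenvector for $\lambda_1(x)$, and the second contradicts the preceding paragraph. ∎

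## REFERENCES

1. S. Boyd and V. Balakrishnan, A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm, *Systems Control Lett.* 15:1–7 (1990).
2. E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.
3. J. Cullum, W. E. Donath, and P. Wolfe, The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices, *Math. Programming Study* 3:35–55 (1975).
4. M. K. H. Fan and B. Nekooie, On minimizing the largest eigenvalue of a symmetric matrix, *Linear Algebra Appl.* 214:225–246 (1995).
5. P. Finsler, Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, *Comment. Math. Helv.* 9:188–192 (1937).
6. Y. Genin, P. Van Dooren, and V. Vermaut, Convergence of the calculation of $H_\infty$ norms and related questions, in *Proceedings of MTNS-98*, Padova, 1998.
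7. F. Kangal and E. Mengi, Nonsmooth rate-of-convergence analyses of algorithms for eigenvalue optimization, arXiv:1805.04393, 2018.
8. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.
9. F. Oustry, A second-order bundle method to minimize the maximum eigenvalue function, *Math. Program.* 89:1–33 (2000).
10. M. L. Overton, On minimizing the maximum eigenvalue of a symmetric matrix, *SIAM J. Matrix Anal. Appl.* 9:256–268 (1988).
11. M. L. Overton, Large-scale optimization of eigenvalues, *SIAM J. Optim.* 2:88–120 (1992).
12. L. Vandenberghe and S. Boyd, Semidefinite programming, *SIAM Rev.* 38:49–95 (1996).
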